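# Learning Algorithms in the Limit with Self-Clocked Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the universal learning theorem of Papazov and Flammarion (2025): under a relaxed Extended Church-Turing Thesis, rough runtime bounds make all general recursive functions learnable in the limit from arbitrary input sources. We let the number of states of a Turing machine set its own time budget. Unreachable states then absorb every unknown constant, so the learner only has to test one machine and move to the next upon failure. The same argument learns time-bounded classes from inputs and outputs alone. We also shorten the proof that characteristic sets for Turing machines can be neither computed nor computably bounded, by examining the learner on the empty sample.

## 1. Introduction

Sixty years ago, Gold (1967) studied a plain rule for induction: list the hypotheses, and hold on to each until the data refute it. For programs, the rule meets an obstacle. A program that prints a wrong answer is refuted, but one that has printed nothing may be either wrong or slow. Gold showed that no learner overcomes this obstacle for all total recursive functions.

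**Additional Information.** Papazov and Flammarion (2025) supplemented input-output observations (IOOs) with two kinds of evidence about the computation. A *time-bound observation* (TBO) bounds its length up to an unknown factor. A *policy-trajectory observation* (PTO) shows all of its visible actions. Their main theorem, Universal TBO-Learning, says that TBOs suffice for learning every general recursive function, whichever model computes it and however the inputs are restricted.

**Self-Clocked Machines.** A TBO learner faces three unknowns: a correct machine, the overhead of simulating the target, and the scale of the observed bounds. The last two matter only through upper bounds, and any machine can be given more states without changing its runs. Hence, the size of the machine can stand in for both constants, and only one unknown remains.

**Paper Contributions and Organization.** Section 2 fixes the definitions. The following sections reprove three theorems of Papazov and Flammarion under their original hypotheses.

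- *Learning from TBOs.* Section 3 treats the main theorem. Its proof has two steps: some machine passes every test, and a counter cannot move past that machine.
- *Learning from IOOs.* Section 4 obtains the theorem on time-bounded classes by changing one formula.
- *Learning from PTOs.* Section 5 treats the impossibility theorem for characteristic sets.

Section 6 concludes, and the appendices contain all proofs. We do not revisit that paper's results on transducers and state merging.

**Related Work.** Identification by enumeration is due to Gold (1967); see Zeugmann and Zilles (2008) for a survey. The closest classical argument is that of Blum and Blum (1975). They learn partial functions whose runtime is computably bounded in the input and output by searching through pairs of a program and a constant, and this search adapts to TBOs. Papazov and Flammarion instead search a growing pool of machines under a shared, growing clock. Both arguments must show that each round's search terminates and that the winner stabilizes. Our learner has no separate clock parameter and runs no search within a round.

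The ingredients of our proof are classical. Padding is folklore, and clocks read off a machine's index appear, for example, in Baker, Gill, and Solovay (1975). Our contribution is to use them to reduce the theorem to Gold's rule in its barest form.

Recently, Peng, Saberi, and Velegkas (2026) identified languages from full computational traces, and Charikar, Kleinberg, and Pabbaraju (2026) did so from designed annotations over small alphabets. Both works use the content of the trace, which a TBO does not reveal.

## 2. Formal Framework

We use the framework of Papazov and Flammarion (2025). Let $\mathbb N=\{1,2,\dots\}$, and let $\varepsilon$ be the empty string. General recursive functions may be partial. *Monotone* means nondecreasing in each argument.

### 2.1 Computational Models

Let $\mathcal M_{\mathcal D}$ be the class of computational models over an enumerable domain $\mathcal D$. A model $M$ computes a general recursive function $f_M$ with domain $D_M\subseteq\mathcal D$, and spends $t_M(x)$ steps on $x\in D_M$.

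Let $\mathcal T$ be the class of one-tape Turing machines (TMs) with a fixed problem alphabet $\Sigma$ and a fixed tape alphabet. The states of $T\in\mathcal T$ are numbered $1,\dots,|T|$. Fix any computable list $T_1,T_2,\dots$ of $\mathcal T$.

Fix also a computable injective encoding $\varphi:\mathcal D\to\Sigma^\star$. A TM $T$ represents the function $\varphi^{-1}\circ T\circ\varphi$. From now on, we identify elements of $\mathcal D$ with their codes.

**Assumption 1 ($q$-Extended Church-Turing Thesis).** Let $q:\mathbb N^2\to\mathbb N$ be computable and monotone. The $q$-ECTT asserts that for each $M\in\mathcal M_{\mathcal D}$, there are $T\in\mathcal T$ and $c\in\mathbb N$ such that $T$ maps every $x\in D_M$ to $f_M(x)$ within $q(c,t_M(x))$ steps.

### 2.2 Algorithmic Learning Theory

An observation map $\alpha$ turns an input $x\in D_M$ into the **example** $(x,f_M(x),\alpha(M,x))$. An adversary chooses a target $M$, an **input source** $I\subseteq\mathcal D$, and a surjective **ordering** $w:\mathbb N\to I\cap D_M$. In round $t$, the learner receives the example of $w_t$ and outputs a hypothesis.

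**Definition 2 (Learning Problem).** An algorithm solves the $(\mathcal M,\alpha)$-LP if, for every target $M\in\mathcal M$, source $I$, and ordering $w$, its outputs are eventually one fixed hypothesis that agrees with $f_M$ on $I\cap D_M$.

Write $E_M(S)$ for the set of examples of the inputs in $S$. The next notion goes back to Gold (1978) and de la Higuera (1997).

**Definition 3 (Characteristic Sets).** A finite set $S_M\subseteq I\cap D_M$ is characteristic for $M$ and a learner $\mathcal L$ if $\mathcal L(E_M(S))$ agrees with $f_M$ on $I\cap D_M$ for every finite $S$ with $S_M\subseteq S\subseteq I\cap D_M$. Its **mass** is the total length of the examples in $E_M(S_M)$.

## 3. Learning from Time-Bound Observations

A TBO map is any $\mathbb N$-valued map $\alpha_{\mathrm{TB}}$ such that each model $M$ has a constant $p\in\mathbb N$ with

$$t_M(x)\le p\cdot\alpha_{\mathrm{TB}}(M,x)\qquad\text{for all }x\in D_M.\tag{1}$$

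The learner does not know $p$. Neither $\alpha_{\mathrm{TB}}$, nor $I$, nor $w$ needs to be computable.

**Theorem 4 (Universal TBO-Learning).** *Under the $q$-ECTT, all general recursive functions over $\mathcal D$ can be learned in the limit from TBOs, for arbitrary models and input sources. That is, the $(\mathcal M_{\mathcal D},\alpha_{\mathrm{TB}})$-LP is solvable.*

Say that a TM $T$ **fits** the example $(x,y,a)$ if, on input $x$, it halts with output $y$ within

$$q\big(|T|,\ |T|\cdot a\big)\tag{2}$$

steps. A bounded simulation decides this property. The whole algorithm reads as follows.

> **Learner.** Start with $n=1$. In each round, if $T_n$ fails to fit some example received so far, increase $n$ by one. Then output $T_n$.

Appendix A proves that this learner succeeds. The proof applies Assumption 1 only to the target $M$. When $M$ is itself a TM, the assumption holds with $T=M$ and $q(c,m)=m$, which gives an unconditional statement.

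**Corollary 5.** *The $(\mathcal T,\alpha_{\mathrm{TB}})$-LP is solvable.*

Outside their theorem statements, Papazov and Flammarion add that their learner can be made incremental and polynomial-time, and that it converges to a state-minimal machine. The first two properties carry over to our learner (Appendix A). No learner has the third (Appendix D), but ours can attain minimality among the machines that fit all examples.

## 4. Learning from Input-Output Observations

A known complexity class can replace the observed time bounds. Let $\mathrm{size}:\mathcal D\to\mathbb N$ be computable, and let $Q:\mathbb N^2\to\mathbb N$ be computable and monotone. The class $\mathbf Q(\mathcal M)$ consists of the functions $f_M$ with $M\in\mathcal M$ for which some $d,p\in\mathbb N$ satisfy

$$t_M(x)\le p\cdot Q(d,\mathrm{size}(x))\qquad\text{for all }x\in D_M.\tag{3}$$

**Theorem 6 (Time-Restricted IOO-Learning).** *Under the $q$-ECTT, the class $\mathbf Q(\mathcal M_{\mathcal D})$ can be learned in the limit from input-output pairs alone, for arbitrary input sources. For $\mathbf Q(\mathcal T)$, no assumption is needed.*

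The proof, in Appendix B, changes only the budget (2).

## 5. Learning from Policy-Trajectory Observations

For $M\in\mathcal T$, the trajectory $\alpha_{\mathrm{PT}}(M,x)$ lists the symbol read, the symbol written, and the head move at each step. Its length reveals $t_M(x)$, so Corollary 5 also solves the $(\mathcal T,\alpha_{\mathrm{PT}})$-LP. However, the amount of data required admits no computable bound.

**Theorem 7 (Unbounded Characteristic Sets).** *Let $\mathcal L$ be a learner that receives PTOs from the source $I=\Sigma^\star$. Neither of the following exists:*

*(a) a total computable $\beta:\mathcal T\to\mathbb N$ such that every $M$ has a characteristic set of mass at most $\beta(M)$;*

*(b) a total computable map $\mathfrak C$ from $\mathcal T$ to finite sets of strings such that $\mathfrak C(M)$ is characteristic for every $M$.*

*Both claims persist if "every $M$" ranges only over total linear-time machines.*

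The original proof builds two clocked machines and compares them through a distinguishability lemma. In Appendix C, we build one unclocked machine whose characteristic set is nonempty exactly when a given program halts. Only the linear-time form of (b) still uses a pair of machines.

## 6. Conclusion

Universal learning from time bounds follows from two facts: unreachable states do not change a computation, and a bounded nondecreasing sequence of integers is eventually constant. Like the original learner, ours may discard a super-exponential number of machines, measured in the size of its final hypothesis. The efficiency questions raised by Papazov and Flammarion therefore lie beyond this argument.

## Organization of the Appendix

Appendix A contains the entire proof of the main theorem. Appendices B and C prove Theorems 6 and 7. Appendix D discusses state minimality, and no other proof depends on it.

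## Appendix A. TBO-Learning Proof

**Theorem 4 (restated).** *Under the $q$-ECTT, the $(\mathcal M_{\mathcal D},\alpha_{\mathrm{TB}})$-LP is solvable.*

**Proof.** Fix $M$, $I$, and $w$, and run the learner of Section 3.

*Step 1: Some machine fits every example.* Take $T$ and $c$ from Assumption 1, and $p$ from (1). Add unreachable states to $T$ until it has $k\ge\max(c,p)$ states. Its runs do not change, so for every example $(x,y,a)$ of $M$, it maps $x$ to $y$ within $q(c,t_M(x))\le q(k,ka)$ steps. Call this machine $T_N$.

*Step 2: The learner settles on a correct machine.* The counter $n$ starts at $1$, rises in unit steps, and cannot leave $N$. Hence, it is eventually constant, say equal to $n^\star$. In every later round, $T_{n^\star}$ fits all examples received so far, since otherwise the counter would move. Each $x\in I\cap D_M$ is eventually received, so $T_{n^\star}(x)=f_M(x)$. ∎

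**Remarks.**

1. *Size.* Step 2 gives $n^\star\le N$ for every $T_N$ that fits all examples from the source. If the list is sorted by size, the limit is therefore a smallest such machine. In particular, it has at most $\max(|T|,c,p)$ states, where $T$ is the simulator before padding.

2. *Incrementality and consistency.* The learner never returns to a discarded machine. Replacing "if" by "while" also makes every output consistent with the data, and the loop stops at $N$ at the latest.

3. *Polynomial update time.* The standard delaying trick (see Pitt, 1989) applies, at the cost of consistency. In round $t$, replay the first $t$ computation steps of the learner's whole run, stopping early if it requests example $t+1$. Output its latest hypothesis, or $T_1$ if it has none. This takes time polynomial in the data. Every original round is eventually completed, so the limit is unchanged.

## Appendix B. IOO-Learning Proof

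**Proof of Theorem 6.** Say now that $T$ fits $(x,y)$ if it maps $x$ to $y$ within

$$q\big(|T|,\ |T|\cdot Q(|T|,\mathrm{size}(x))\big)$$

steps, and use the same learner. Let $M$ compute the target function and satisfy (3). Take $T$ and $c$ from Assumption 1, and pad $T$ to $k\ge\max(c,d,p)$ states. By monotonicity,

$$q(c,t_M(x))\le q\big(k,\ k\cdot Q(k,\mathrm{size}(x))\big),$$

so the padded machine fits every example. Step 2 of Appendix A now applies word for word. For $\mathbf Q(\mathcal T)$, take $T=M$ and $q(c,m)=m$. ∎

## Appendix C. PTO-Learning Proof

We use the classical fact that no algorithm decides whether a given TM $P$ halts on the blank tape. Fix a symbol $\sigma\in\Sigma$.

**Proof of Theorem 7.** Fix $u\in\{\varepsilon,\sigma\}$ such that $\mathcal L(\varnothing)$ does not compute the constant function $u$. Given $P$, construct the machine $M_P$ that erases its input, simulates $P$ step by step on the blank tape, and outputs $u$ if $P$ halts. Let $S$ be a characteristic set for $M_P$.

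- If $P$ does not halt, then $M_P$ has empty domain, so $S=\varnothing$.
- If $P$ halts after $s$ steps, then $M_P$ computes the constant $u$, so $S\ne\varnothing$ by the choice of $u$. Every trajectory of $M_P$ has length at least $s$, so $S$ has mass at least $s$.

Thus, under (a), running $P$ for $\beta(M_P)$ steps decides whether it halts. Under (b), testing whether $\mathfrak C(M_P)$ is empty does the same. Both are impossible.

*Linear-time machines.* The argument for (a) uses a characteristic set only when $P$ halts. In that case, $M_P$ is total and runs in linear time, so (a) needs no change.

For (b), we use an unclocked version of the machine pair of Papazov and Flammarion. On input $x$, the machines $N_0$ and $N_1$ simulate the blank-tape run of $P$ in the cells to the left of $x$ and count its steps. If $P$ halts after $s$ steps, they test whether $|x|\ge s$ and clear the tape. If $|x|<s$, they halt. Otherwise, they make one final transition, in which $N_0$ writes a blank and $N_1$ writes $\sigma$. The machines differ only in this transition.

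Suppose that $P$ halts after $s$ steps. Then both machines are total and run in linear time, with constants depending on $P$. They compute different functions but give identical examples on inputs shorter than $s$. Hence, $S=\mathfrak C(N_0)\cup\mathfrak C(N_1)$ contains a string of length at least $s$. Otherwise, the single hypothesis $\mathcal L(E_{N_0}(S))=\mathcal L(E_{N_1}(S))$ would compute both functions. So running $P$ for $\sum_{x\in S}|x|$ steps decides whether it halts, a contradiction. ∎

## Appendix D. State Minimality

The original proof asserts convergence to the first machine, in order of size, that is correct and meets the time bound for *some* constant. This step needs the shared clock to reach that constant, but the clock may stop growing earlier.

For instance, take $I=\{\varepsilon\}$ and a TM target that prints $y$, observed with its exact runtime. The original learner never changes its first output, which is computable from $y$. That output cannot always be a smallest machine printing $y$, because this version of Kolmogorov complexity is uncomputable. The learnability theorems are unaffected.

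In fact, no learner guarantees state minimality. The obstruction is known for functions of finite support (Kinber, 1977; Chen, 1982), and we include a proof for our setting. We use Kleene's recursion theorem (see Rogers, 1967): for every partial computable $F$, some TM $R$ computes $x\mapsto F(\langle R\rangle,x)$.

Let $\mathcal F$ be the class of functions $\Sigma^\star\to\{\varepsilon,\sigma\}$ that equal $\varepsilon$ on all but finitely many inputs. Each has a linear-time TM, for which $|x|+1$ is a valid TBO. Present the inputs in length-lexicographic order $x_1,x_2,\dots$ with these TBOs.

**Proposition 8.** *No learner converges, for every $g\in\mathcal F$, to a state-minimal TM computing $g$.*

**Proof.** Suppose that $\mathcal L$ does. By the recursion theorem, we may define a TM $R$ that knows $|R|$ and computes a function $g$ in stages.

At stage $i$, let $g_i\in\mathcal F$ agree with $g$ on $x_1,\dots,x_{i-1}$ and equal $\varepsilon$ elsewhere. Dovetail over the hypotheses that $\mathcal L$ outputs on $g_i$ in rounds $t\ge i$, until one of them, $H$, is found to satisfy $H(x_i)=\varepsilon$. The search ends because $\mathcal L$ learns $g_i$. If $|H|\le|R|$ and $H$ is unmarked, mark $H$ and set $g(x_i)=\sigma$. Otherwise, set $g(x_i)=\varepsilon$.

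No marked machine computes $g$. Only finitely many machines can be marked, so $g\in\mathcal F$. Hence, $\mathcal L$ converges on $g$ to a machine $\widehat H$ that computes $g$ and satisfies $|\widehat H|\le|R|$. For all large $i$, we have $g_i=g$, and stage $i$ finds $H=\widehat H$. So $\widehat H$ gets marked, a contradiction. ∎
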